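# A Sharp Exponent Threshold for Activation Steering by Total Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

SPREAD diversifies $N$ reasoning paths by steering their hidden activations to maximize the sum of the *squared* volumes spanned by all subsets. The square turns this exponentially long sum into one determinant. We ask what happens when it is replaced by any power $q>0$, including $q=1$, the actual total volume. We show that the square is exactly the last tractable exponent. For $q\le2$, every local optimum is global, and a randomized polynomial-time algorithm finds steering vectors within a factor $1+\varepsilon$ of the optimum. For every $q>2$, it is NP-hard to come within a factor $e^{\beta N}$ for some $\beta>0$, while a factor $2^{qN}$ is easy. Exponents below two also give every fixed-size subset of the steered activations a volume bounded away from zero, uniformly in the input, which the square does not. The positive results follow from an extension of Minkowski's determinant inequality to sums of fractional powers of principal minors.

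## 1 Introduction

Sampling several solutions from a language model helps only if the solutions differ. Khanh et al. (2025) encourage this through the activations $h_1,\dots,h_N\in\mathbb R^p$ of concurrent generations. Their method, SPREAD, adds a short vector $v_i$ to each $h_i$ and rewards the volume spanned by the results. To keep any group of paths from clustering, it sums the reward over all $2^N$ subsets.

Each volume in this sum is squared. The objective then equals $\det[I+(H+V)^\top(H+V)]$, and Khanh et al. prove that Riemannian block-coordinate descent approaches its stationary points. Yet nothing in the goal of diversity singles out the square. A smaller exponent pays more attention to nearly degenerate subsets, and a larger one favors the best subsets. Either change destroys the determinant formula. We therefore ask: *for which exponents can the total volume be maximized, and for which does maximizing it make every subset diverse?*

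**Contributions.** We give three results.

- We prove that the sum of the $s$-th powers of all principal minors is log-concave on the positive semidefinite cone for $0<s\le1$. The minors of each fixed order satisfy a Minkowski inequality. Both statements fail for every $s>1$.
- We locate the complexity threshold at the volume exponent $q=2$. Up to this value, steering has no spurious local optima and admits a randomized approximation scheme. Beyond it, spurious local optima exist and the best achievable ratio is $e^{\Theta(N)}$, unless $\mathrm P=\mathrm{NP}$.
- For $q<2$, we bound the volume of any $k$ optimally steered activations from below, independently of $H$, $N$ and $p$. For $q=2$, the unique optimum can leave all the activations identical.

Section 2 discusses earlier work. Section 3 states the problem and the inequality. Section 4 treats $q\le2$, and Section 5 treats $q>2$.

**Notations.** For $S\subseteq[N]$, $X_S$ consists of the columns of $X$ indexed by $S$, and $G_S$ is the principal submatrix of a Gram matrix $G$. We write $G_S^-$ for the inverse of $G_S$ padded with zeros to size $N\times N$. Empty determinants equal one. Vector norms are Euclidean. The proofs are in Appendix A.

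## 2 Literature Review

**Steering by volume.** Khanh et al. (2025) introduce the problem with $q=2$. Zhu et al. (2026) instead maximize the volume of the full set under orthogonality constraints on the steering vectors. Both papers work with a single determinant and prove convergence to stationarity. Once concavity in the Gram matrix is available, our passage to global optimality uses familiar ideas: matrix lifting (Beck 2007) and perturbation into an unused dimension (Burer and Monteiro 2003; Journée et al. 2010).

**Powers of principal minors.** Our objective is the partition function of an exponentiated determinantal point process. Its exact computation involves zonotope volumes when $q=1$, and these are #P-hard (Dyer, Gritzmann, and Hufnagel 1998). For very large exponents, even approximating it is NP-hard (Ohsaka 2022). Anari et al. (2019) prove that $\sum_{|S|=k}\det(G_S)^s\prod_{i\in S}z_i$ is log-concave in the weights $z$ for a *fixed* $G$ and $s\le1$, and they obtain a sampler. Steering changes the angles between activations, so we need concavity in the whole matrix $G$. Their theorem on powers of coefficients is our main tool.

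**Minkowski-type inequalities.** Theorem 2(a) below is Minkowski's determinant inequality when $k=N$, and is due to Marcus and Lopes (1957) when $s=1$. Sra (2020) gives power versions for symmetric polynomials, which correspond to diagonal matrices. When $s=1/2$, our sums are intrinsic volumes. That case can also be deduced from the Alexandrov–Fenchel inequality, and its link with random determinants (see Vitale 1991) motivates our proof. We know of no earlier result for general $s$, $k$ and $G$.

## 3 Total Volume under a General Exponent

Let $H=[h_1,\dots,h_N]\in\mathbb R^{p\times N}$ and $\alpha_1,\dots,\alpha_N>0$. We assume throughout that $p\ge2N$, as in the experiments of Khanh et al., where $p\ge1536$ and $N\le32$. Define the product of balls and the product of spheres
$$
\mathcal B=\{V:\|v_i\|^2\le\alpha_i\ \forall i\},\qquad \mathcal M=\{V:\|v_i\|^2=\alpha_i\ \forall i\}.
$$

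**Definition 1 (Total $q$-volume).** Let $\mathrm{Vol}(X_S)$ be the $|S|$-dimensional volume of the parallelepiped spanned by $X_S$. For $q>0$, set
$$
W(X)=\sum_{S\subseteq[N]}\mathrm{Vol}(X_S)^q .
$$

We study the problem
$$
\mathrm{OPT}=\max_{V\in\mathcal B}\ W(H+V).\tag{1}
$$
SPREAD is the case $q=2$. From now on, $s=q/2$, $X=H+V$ and $G=X^\top X$. Then $W(X)=Z(G)$, where
$$
Z(G)=\sum_{k=0}^NZ_k(G),\qquad Z_k(G)=\sum_{|S|=k}\det(G_S)^s .
$$
Each summand is log-concave in $G$. Sums rarely inherit this property, but these do.

**Theorem 2 (Minkowski inequality for powers of minors).** *Let $0<s\le1$.*

*(a) For $1\le k\le N$ and all $N\times N$ matrices $A,B\succeq0$,*
$$
Z_k(A+B)^{\frac1{ks}}\ \ge\ Z_k(A)^{\frac1{ks}}+Z_k(B)^{\frac1{ks}} .
$$

*(b) The function $\log Z$ is concave on the positive semidefinite cone.*

The proof encodes $G$ as the Gaussian measure with covariance $G$. Mixing two measures only changes weights on a fixed family of vectors, so the theory of log-concave polynomials applies to the mixture. The mixture is then dominated by the Gaussian with the averaged covariance.

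**Example 3 (Failure for $s>1$).** Take $A=\operatorname{diag}(2t,0)$ and $B=\operatorname{diag}(0,2t)$. Part (a) fails for $k=1$ because $2^{1/s}<2$. Part (b) fails because $(1+t^s)^2<1+(2t)^s$ for small $t>0$.

## 4 Global Optimization for $q\le2$

### 4.1 Preliminaries about the Feasible Gram Matrices

Let $\mathcal G=\{(H+V)^\top(H+V):V\in\mathcal B\}$, $D=\operatorname{diag}(\alpha_1,\dots,\alpha_N)$ and $G_0=H^\top H+D$. The matrix $G_0$ results from steering vectors in $\mathcal M$ that are orthogonal to each other and to all the activations.

**Lemma 4 (Convex description).** *The set $\mathcal G$ is compact and convex, and*
$$
\mathcal G=\{H^\top H+H^\top Y+Y^\top H+\Sigma\ :\ Y\in\mathbb R^{p\times N},\ \Sigma\succeq Y^\top Y,\ \Sigma_{ii}\le\alpha_i\ \forall i\}.\tag{2}
$$
*Every $G\in\mathcal G$ satisfies $\operatorname{tr}(G_0^{-1}G)\le4N$. For every $q>0$, we have $Z(G_0)\ge2^{-qN}\,\mathrm{OPT}$.*

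Let $\mu_G$ be the distribution on subsets given by $\mu_G(S)=\det(G_S)^s/Z(G)$. For $G\succ0$, differentiation gives
$$
\nabla\log Z(G)=sR,\qquad R=\mathbb E_{S\sim\mu_G}[G_S^-].\tag{3}
$$
Since $G^{1/2}G_S^-G^{1/2}$ is an orthogonal projection and $\mu_G([N])>0$, we have
$$
0\preceq G_S^-\preceq G^{-1},\qquad 0\prec R\preceq G^{-1}.\tag{4}
$$
For $q=2$, the gradient is $R=(I+G)^{-1}$, and it also exists at singular $G$.

### 4.2 Landscape and Diversity

**Theorem 5 (No spurious local optima).** *Let $0<q\le2$. Every local maximizer of $W(H+V)$ on $\mathcal M$ solves Problem (1), and every solution of Problem (1) lies on $\mathcal M$. A point $V\in\mathcal M$ is a solution if and only if $R$ is defined there and some diagonal matrix $\Lambda$ satisfies*
$$
XR=V\Lambda,\qquad \Lambda\succeq R.\tag{5}
$$

Condition (5) lets us test whether summing over all subsets prevents clustering.

**Proposition 6 (Every subset is diverse).** *Let $0<q<2$ and $\alpha_{\min}=\min_i\alpha_i$. For each $k$, there is a constant $c>0$, depending only on $k$, $q$ and $\alpha_{\min}$, such that every solution of Problem (1) satisfies $\mathrm{Vol}(X_J)\ge c$ for all $|J|=k$.*

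**Example 7 (Collapse at $q=2$).** Let $h_i=h$ and $\alpha_i=r^2$ for all $i$, with $r>0$ so small that $Nr(\|h\|+r)^2<\|h\|$. The choice $v_i=rh/\|h\|$ gives $XR=\lambda V$, where
$$
\lambda=\frac{\|h\|+r}{r\,(1+N(\|h\|+r)^2)}>1 .
$$
Since $R\preceq I$, condition (5) holds with $\Lambda\succ R$. By (10) in the appendix, this is the unique optimum. It leaves all $N$ activations identical, whereas every exponent $q<2$ makes them linearly independent.

### 4.3 Stochastic Ascent and Its Convergence

The gradient (3) is an average over exponentially many subsets, so we estimate it from one random subset. We measure distances with the inner product $\langle A,B\rangle_0=\operatorname{tr}(G_0^{-1}AG_0^{-1}B)$. This makes the iteration count independent of $H$ and of the radii.

> **Algorithm 1: Stochastic ascent on Gram matrices**
>
> **Require:** activations $H$, magnitudes $\alpha_i$, accuracy $\varepsilon\in(0,1)$.
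>
> 1. Set $\theta=\varepsilon/(40N)$, $T=\lceil64N/\theta^4\rceil$, $\mathcal G_\theta=(1-\theta)\mathcal G+\theta G_0$ and $G^{(1)}=G_0$.
> 2. For $t=1,\dots,T$:
>    - Sample $S\sim\mu_{G^{(t)}}$ and set $\Delta_t=s\,G_0\,(G^{(t)})_S^-\,G_0$.
>    - Let $G^{(t+1)}$ be the projection of $G^{(t)}+\theta^3\Delta_t$ onto $\mathcal G_\theta$ in $\|\cdot\|_0$.
> 3. **Return** $V\in\mathcal B$ with $(H+V)^\top(H+V)=\frac1T\sum_{t\le T}G^{(t)}$, computed by (9).

**Theorem 8 (Convergence of Algorithm 1).** *Fix a rational $q\in(0,2]$. With probability at least $3/4$, Algorithm 1 returns $V\in\mathcal B$ with $W(H+V)\ge e^{-\varepsilon}\,\mathrm{OPT}$. It uses $O(N^5/\varepsilon^4)$ iterations. For rational data, it can be implemented with the same guarantee in time polynomial in the input length and $1/\varepsilon$.*

## 5 Hardness for $q>2$

Above the square, the orthogonal steering of Lemma 4 is already optimal in the worst case, up to the constant in the exponent.

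**Theorem 9 (Exponential inapproximability).** *Fix $q>2$.*

*(a) There is $\beta>0$ such that finding $V\in\mathcal B$ with $W(H+V)\ge e^{-\beta N}\mathrm{OPT}$ is NP-hard. This holds even when $p\ge2N$, all $\|h_i\|$ are equal and all $\alpha_i$ are equal.*

*(b) There is an instance with $N=8$ that has a local maximizer on $\mathcal M$ which is not global.*

These instances obey the radius rule $\alpha_i=C\|h_i\|/p$ of Khanh et al. for a suitable $C$.

The reduction starts from an effect known for distance energies (Björck 1956): when $q>2$, a sum of $q$-th powers of distances is maximized by two antipodal clusters. Four nearly identical activations therefore split into two pairs. There are three ways to do so, and we read them as the three colors of a vertex. Adjacent vertices lose volume when they choose the same color.

## 6 Conclusions

The square in SPREAD sits exactly on a boundary. Every larger exponent makes steering exponentially hard to approximate. Every smaller exponent keeps it tractable, without a determinant formula, and guarantees that each subset is separated. These results concern the geometry of activations. We have not tested whether $q<2$ improves generated text, and Algorithm 1 is not tuned for use during decoding.

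## Appendix A: Proofs of Main Results

### A.1 The inequality

We use four published facts about Lorentzian polynomials. These are the homogeneous strongly log-concave polynomials with nonnegative coefficients, and they include zero.

- **(L1)** If $A_1,\dots,A_n\succeq0$, then $\det(\sum_jt_jA_j)$ is Lorentzian (Brändén and Huh 2020, Proposition 2.2 and the remark after it).
- **(L2)** Setting variables to zero and differentiating in a nonnegative direction preserve the class (ibid., Theorem 2.10 and Corollary 2.11).
- **(L3)** Lorentzian polynomials are log-concave on the nonnegative orthant (ibid., Theorem 2.30).
- **(L4)** If a multiaffine polynomial $\sum_Jc_Jt^J$ is Lorentzian and $0<s\le1$, then $\sum_Jc_J^st^J$ is Lorentzian (Anari et al. 2019, Theorem 1.7). Their statement is at the all-ones point, and rescaling the variables gives every positive point.

Here $t^J=\prod_{j\in J}t_j$. Fix $1\le k\le N$. For $g_1,\dots,g_k\in\mathbb R^N$, let $\omega(g_1,\dots,g_k)$ be the sum of the $q$-th powers of the absolute $k\times k$ minors of $[g_1,\dots,g_k]$. For a probability measure $\nu$ on $\mathbb R^N$ with finite $q$-th moment, let $\Omega(\nu)=\int\omega\,d\nu^{\otimes k}$.

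**Lemma 10 (Log-concavity under mixing).** *If $0<q\le2$ and $0<\lambda<1$, then*
$$
\Omega((1-\lambda)\nu_0+\lambda\nu_1)\ge\Omega(\nu_0)^{1-\lambda}\,\Omega(\nu_1)^\lambda .\tag{6}
$$

*Proof.* First suppose that both measures are supported on the columns $g_1,\dots,g_m$ of a matrix $\Gamma$. By the Cauchy–Binet formula,
$$
\det\Big(\sum_jt_jg_jg_j^\top+\operatorname{diag}(z)\Big)=\sum_{|S|=|J|}\det(\Gamma_{S,J})^2\,t^Jz^{[N]\setminus S},
$$
where $\Gamma_{S,J}$ has rows $S\subseteq[N]$ and columns $J\subseteq[m]$. This polynomial is multiaffine, and it is Lorentzian by (L1).

Raise its coefficients to the power $s$, apply $(\sum_i\partial_{z_i})^{N-k}$, and set $z=0$. The result is $(N-k)!\,f(t)$, where
$$
f(t)=\sum_{|J|=k}\omega\big((g_j)_{j\in J}\big)\,t^J .
$$
By (L4), (L2) and (L3), $f$ is log-concave. Since $\omega$ is symmetric and vanishes when two arguments coincide, $\Omega(\sum_jt_j\delta_{g_j})=k!\,f(t)$. This proves (6) for finite supports.

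In general, push both measures forward by the map that rounds each coordinate toward zero to the grid $\frac1n\mathbb Z\cap[-n,n]$. This operation commutes with mixing and does not increase norms. The function $\omega$ is continuous, and $\omega\le\binom Nk\prod_j\|g_j\|^q$ by Hadamard's inequality. Dominated convergence as $n\to\infty$ gives (6). ∎

**Proof of Theorem 2.** Let $\mathcal N_G$ be the centered Gaussian measure with covariance $G$. Take a matrix with $k$ independent columns of law $\mathcal N_G$. For $|S|=k$, its rows in $S$ are distributed as $G_S^{1/2}\Xi$, where $\Xi$ is a standard Gaussian $k\times k$ matrix. Hence
$$
\Omega(\mathcal N_G)=\mathbb E|\det\Xi|^q\cdot Z_k(G).\tag{7}
$$

Let $C=(1-\lambda)A+\lambda B$ and $\nu=(1-\lambda)\mathcal N_A+\lambda\mathcal N_B$. With all other columns fixed, cofactor expansion writes $\omega$ as $\sum_S|a_S^\top g|^q$ in the remaining column $g$. Let $m_q$ be the $q$-th absolute moment of a standard Gaussian. Concavity of $t\mapsto t^s$ gives, for every vector $a$,
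$$
\int|a^\top g|^q\,d\nu=m_q\big[(1-\lambda)(a^\top Aa)^s+\lambda(a^\top Ba)^s\big]\le m_q(a^\top Ca)^s=\int|a^\top g|^q\,d\mathcal N_C .
$$
Replacing the law of one column at a time yields $\Omega(\nu)\le\Omega(\mathcal N_C)$. Together with (6) and (7), this gives
$$
Z_k((1-\lambda)A+\lambda B)\ge Z_k(A)^{1-\lambda}Z_k(B)^\lambda .\tag{8}
$$

For (a), we may assume $A,B\succ0$ by continuity. Put $a=Z_k(A)^{1/(ks)}$ and $b=Z_k(B)^{1/(ks)}$. Since $Z_k$ is homogeneous of degree $ks$, we have $Z_k(A/a)=Z_k(B/b)=1$. Applying (8) to these matrices with $\lambda=b/(a+b)$ gives $Z_k\big((A+B)/(a+b)\big)\ge1$, which is (a).

For (b), apply (8) in dimension $N+2m$, where $m\ge N$. It shows that
$$
G\ \mapsto\ \binom{2m}{m}^{-1}Z_m(G\oplus I_{2m})=\sum_{k=0}^N\frac{\binom{2m}{m-k}}{\binom{2m}{m}}\,Z_k(G)
$$
is log-concave. The ratio of binomial coefficients equals $\prod_{j=1}^k\big(1-\frac{2j-1}{m+j}\big)$, which lies in $[1-N^2/m,\,1]$. Thus $Z$ is a pointwise limit of log-concave functions. ∎

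### A.2 Exponents $q\le2$

**Proof of Lemma 4.** Taking $Y=V$ and $\Sigma=V^\top V$ gives one inclusion in (2). Conversely, let $(Y,\Sigma)$ be feasible, and let $Y_1$ be the projection of $Y$ onto the range of $H$. Since $p\ge2N$, there is a matrix $U$ with $N$ orthonormal columns orthogonal to that range. Set
$$
V=Y_1+U(\Sigma-Y_1^\top Y_1)^{1/2}.\tag{9}
$$
Then $V^\top V=\Sigma$ and $H^\top V=H^\top Y$, which proves (2). The feasible pairs $(Y,\Sigma)$ form a compact set, and it is convex by the Schur complement.

We have $G\preceq2H^\top H+2V^\top V$, $G_0\succeq H^\top H$ and $G_0\succeq D$. These relations pass to principal submatrices, so
$$
\operatorname{tr}\big(((G_0)_S)^{-1}G_S\big)\le2|S|+2\sum_{i\in S}\|v_i\|^2/\alpha_i\le4|S| .
$$
The arithmetic–geometric mean inequality gives $\det G_S\le4^{|S|}\det (G_0)_S$. Raising this to the power $s$ and summing over $S$ completes the proof. ∎

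**Proof of Theorem 5.** Let $V$ be a local maximizer on $\mathcal M$.

*Step 1: if $q<2$, then $G\succ0$.* Otherwise, choose a minimal dependent set of columns $S$ and an index $i\in S$. Let $u$ be a unit vector orthogonal to $v_i$ and to $X_{S\setminus i}$, hence also to $x_i$. Replace $v_i$ by $v_i\cos t+\sqrt{\alpha_i}\,u\sin t$, and call the resulting matrix $X(t)$. Then
$$
\mathrm{Vol}(X(t)_S)\ge\sqrt{\alpha_i}\,|\sin t|\,\mathrm{Vol}(X_{S\setminus i}).
$$
The terms of $W$ that are positive at $t=0$ are smooth there, and the others stay nonnegative. So, for some $c>0$ and all small $t\neq0$,
$$
W(X(t))+W(X(-t))-2W(X)\ge c|t|^q-O(t^2)>0 .
$$
This contradicts local maximality. Hence $R$ is defined and positive definite for every $q\le2$.

*Step 2: condition (5) holds.* Stationarity on $\mathcal M$ gives $XR=V\Lambda$ for some $\Lambda=\operatorname{diag}(\lambda_i)$. As $R$ is invertible, the range of $X$ lies in the range of $V$. Choose a unit vector $u$ orthogonal to the latter. For $c\in\mathbb R^N$, consider the curve on $\mathcal M$ given by
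$$
v_i(t)=\sqrt{1-t^2c_i^2/\alpha_i}\;v_i+tc_iu .
$$
With $C=\operatorname{diag}(c_i^2/\alpha_i)$, the Gram matrix along it is
$$
G(t)=G+t^2\Big(cc^\top-\tfrac12X^\top VC-\tfrac12CV^\top X\Big)+O(t^4).
$$
Since $\operatorname{tr}(RX^\top VC)=\operatorname{tr}(\Lambda V^\top VC)=c^\top\Lambda c$, we obtain
$$
\log Z(G(t))=\log Z(G)+st^2\,c^\top(R-\Lambda)c+O(t^4).
$$
Local maximality forces $\Lambda\succeq R$.

*Step 3: condition (5) is sufficient.* Suppose $V\in\mathcal M$ satisfies (5), so that $\lambda_i\ge R_{ii}>0$. Let $V'=V+U\in\mathcal B$, and let $G'$ be the Gram matrix of $H+V'$. By Theorem 2(b),
$$
\begin{aligned}
\tfrac1s\log\frac{Z(G')}{Z(G)}&\le\operatorname{tr}\big(R(G'-G)\big)=2\operatorname{tr}(\Lambda V^\top U)+\operatorname{tr}(URU^\top)\\
&=\sum_i\lambda_i\big(\|v_i'\|^2-\alpha_i\big)-\operatorname{tr}\big(U(\Lambda-R)U^\top\big)\le0 .
\end{aligned}\tag{10}
$$
Thus $V$ solves Problem (1). Such a point exists because $\mathcal M$ is compact. The last inequality is strict when $V'\notin\mathcal M$, so every solution lies on $\mathcal M$. ∎

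**Proof of Proposition 6.** By (4), we have $RGR\preceq R$. Condition (5) then gives
$$
\lambda_i^2\alpha_i=(RGR)_{ii}\le R_{ii}\le\lambda_i,\qquad\text{so}\qquad R_{ii}\le\lambda_i\le1/\alpha_{\min}.
$$
Draw $S\sim\mu_G$, and let $d_i$ be the distance from $x_i$ to the span of $X_{S\setminus i}$. Conditionally on $S\setminus i$, the event $i\in S$ has probability $d_i^q/(1+d_i^q)$. On that event, $(G_S^-)_{ii}=d_i^{-2}$. Hence $R_{ii}=\mathbb E[d_i^{q-2}/(1+d_i^q)]$. Since $q<2$, Markov's inequality gives
$$
\Pr(d_i\le\delta)\le2\delta^{2-q}/\alpha_{\min}\qquad(0<\delta\le1).
$$

Define $\pi_0=1$ and, recursively,
$$
\delta_k=\min\{1,(\alpha_{\min}\pi_k/4)^{1/(2-q)}\},\qquad\pi_{k+1}=\pi_k\delta_k^q/4 .
$$
We show by induction that $\Pr(J\subseteq S)\ge\pi_k$ and $\mathrm{Vol}(X_J)\ge\delta_0\cdots\delta_{k-1}$ whenever $|J|=k$. The case $k=0$ is trivial.

Given $|J|=k$ and $i\notin J$, the event $\{J\subseteq S,\ d_i>\delta_k\}$ has probability at least $\pi_k/2$. In particular it is nonempty, so $x_i$ is at distance more than $\delta_k$ from the span of $X_J$. This gives the volume bound for $J\cup\{i\}$. The event depends only on $S\setminus i$, and given it, $i\in S$ has probability at least $\delta_k^q/2$. This gives the probability bound. ∎

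**Proof of Theorem 8.** We first assume exact sampling and projection. Let $G^\star$ be optimal and put $G'=(1-\theta)G^\star+\theta G_0\in\mathcal G_\theta$. Theorem 2(b) and Lemma 4 give $\log Z(G')\ge\log\mathrm{OPT}-2N\theta$.

By Lemma 4, the diameter of $\mathcal G$ in $\|\cdot\|_0$ is at most $8N$. Every $G\in\mathcal G_\theta$ satisfies $G\succeq\theta G_0$, so (4) gives $\|\Delta_t\|_0^2\le N/\theta^2$. We follow the usual analysis of stochastic approximation (Nemirovski et al. 2009). Projection is nonexpansive, so
$$
\|G^{(t+1)}-G'\|_0^2\le\|G^{(t)}-G'\|_0^2-2\theta^3\langle\Delta_t,G'-G^{(t)}\rangle_0+N\theta^4 .
$$
By (3) and concavity, the conditional expectation of the inner product is at least $\log Z(G')-\log Z(G^{(t)})$. Sum over $t$ and apply concavity to the average $\bar G$ of the iterates. This gives
$$
\mathbb E\big[\log\mathrm{OPT}-\log Z(\bar G)\big]\le2N\theta+\frac{64N^2}{2\theta^3T}+\frac{N\theta}2\le3N\theta .
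$$

Now allow each sample a total variation error $\delta$. Also replace each projection by a point of $\mathcal G_\theta$ within distance $\delta$ of it. The bound grows by at most $16N^{3/2}\delta/\theta+8N\delta/\theta^3$. This is at most $2N\theta$ for some $\delta$ that is inverse polynomial in $N/\varepsilon$. The expected gap is then at most $5N\theta=\varepsilon/8$, so the gap is at most $\varepsilon/2$ with probability at least $3/4$.

It remains to implement these steps in polynomial time.

*Sampling.* Anari et al. (2019, Theorem 1.1 and Corollary 1.8) sample $m$-subsets with probability proportional to the $s$-th power of a principal minor, up to total variation error $\delta/2$, in polynomial time. Apply their sampler to $G^{(t)}\oplus I_{2m}$ and intersect the result with $[N]$. By the binomial estimate in the proof of Theorem 2(b), the choice $m=\lceil4N^2/\delta\rceil$ gives total error at most $\delta$.

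*Projection.* By (2), each projection minimizes a convex quadratic over a convex body in the variables $(Y,\Sigma)$. The body has interior point $(0,D/2)$, and its inner and outer radii have polynomial bit length. The ellipsoid method returns a feasible point of the required accuracy, with a fixed polynomial number of bits (Grötschel, Lovász, and Schrijver 1988).

*Output.* Average the pairs $(Y,\Sigma)$ representing the iterates, apply (9), and round to a rational point of $\mathcal B$. Since $\bar G\succeq\theta D$, equations (3) and (4) show that polynomially many bits keep the additional loss below $\varepsilon/2$. ∎

### A.3 Exponents $q>2$

We reduce from the following problem (Petrank 1994; see Feige et al. 2002 for bounded degree). There are constants $d\in\mathbb N$ and $\gamma\in(0,1)$ such that, for $n$-vertex graphs of maximum degree at most $d$, it is NP-hard to distinguish two cases:

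- the graph is 3-colorable;
- every 3-coloring leaves at least $\gamma n$ edges monochromatic.

Below, constants in $O(\cdot)$ depend only on $q$ and $d$.

**The gadget.** Take orthonormal vectors $e,u_1,u_2,u_3$ and the sign patterns
$$
\sigma^1=(1,1,-1,-1),\qquad\sigma^2=(1,-1,1,-1),\qquad\sigma^3=(1,-1,-1,1).
$$
For small rationals $r,\tau>0$, put $L=r^{-\lceil2q\rceil}$ and define four paths by
$$
z_j=\sum_{c=1}^3\sigma^c_ju_c,\qquad h_j=Le+r\tau z_j,\qquad\alpha_j=r^2\qquad(j=1,\dots,4).
$$
An orthogonal map fixing $e,u_1,u_2,u_3$ moves any four steering vectors into a fixed 8-dimensional space. Hence the maximum $m^\star$ of $\log W$ for the gadget is the same in every dimension at least 8. We say that $V$ is *$\rho$-close to color $c$* if $\|v_j/r-\sigma_j^cu_c\|\le\rho$ for all $j$.

Write $v_j=r(\xi_je+w_j)$ with $w_j\perp e$, and put $y_j=w_j+\tau z_j$. Then $x_j=(L+r\xi_j)e+ry_j$. Subtracting one column from the others shows that
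$$
\frac{\|x_j\|}{L}=1+O(r/L),\qquad\frac{\mathrm{Vol}(x_j,x_l)}{Lr}=\|y_j-y_l\|+O(r/L),\qquad\mathrm{Vol}(X_S)=O(Lr^2)\ \text{ if }|S|\ge3 .\tag{11}
$$
Therefore, uniformly over feasible $V$,
$$
\log W(X)=\log(4L^q)+\tfrac14r^q\,\mathcal E(y)+O(r^{2q}),\qquad\mathcal E(y)=\sum_{j<l}\|y_j-y_l\|^q .\tag{12}
$$

**Lemma 11 (Three states).** *For each $\rho\in(0,1/4)$, there are a rational $\tau\in(0,\rho)$ and a number $\delta>0$ such that the following holds for all sufficiently small $r$. Every feasible $V$ with $\log W(X)\ge m^\star-\delta r^q$ is $\rho/2$-close to a color. For each color, some exact maximizer is $\rho/2$-close to it.*

*Proof.* Work in dimension 8, and view $f_\tau=\mathcal E(w+\tau z)$ as a function of $V/r$ on a product of four unit balls. Since $q>2$ and $\|w_j-w_l\|\le2$,
$$
f_0\le2^{q-2}\sum_{j<l}\|w_j-w_l\|^2=2^{q-2}\Big(4\sum_j\|w_j\|^2-\Big\|\sum_jw_j\Big\|^2\Big)\le2^{q+2}.
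$$
Equality requires unit vectors $w_j$ with sum zero and with all distances in $\{0,2\}$. So the maximizers of $f_0$ are exactly the configurations $v_j/r=\sigma^c_ju$, where $c$ is a color and $u\perp e$ is a unit vector.

The function $\mathcal E$ is twice continuously differentiable. Thus $f_\tau=f_0+\tau g+O(\tau^2)$, where $g=\langle\nabla\mathcal E(w),z\rangle$ is continuous. At a maximizer of $f_0$, we have $\nabla_j\mathcal E=q2^q\sigma_j^cu$, and so $g=q2^{q+2}\langle u,u_c\rangle$.

Comparison with the configuration $(\sigma^1_ju_1)_j$ shows that every maximizer of $f_\tau$ satisfies
$$
f_0\ge2^{q+2}-O(\tau),\qquad g\ge q2^{q+2}-O(\tau).
$$
As $\tau\to0$, these maximizers can therefore accumulate only at the three configurations $(\sigma_j^cu_c)_j$. Fix a rational $\tau<\rho$ for which all maximizers lie in the open $\rho/2$-neighborhood of these three. By compactness, there is $\delta>0$ such that $f_\tau\le\max f_\tau-8\delta$ outside this neighborhood. There, (12) gives
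$$
\log W(X)\le m^\star-2\delta r^q+O(r^{2q})<m^\star-\delta r^q
$$
for small $r$. This proves the first claim.

Cyclically permuting paths $2,3,4$, together with $u_1,u_2,u_3$, preserves the gadget and cycles the colors. This proves the second claim. ∎

**Proof of Theorem 9.** Give each vertex $a$ a gadget on vectors $e_a,u_{a,1},u_{a,2},u_{a,3}$, so that $N=4n$. Each $e_a$ is a coordinate vector used nowhere else. Each $u_{a,c}$ is $1/(2d)$ times a sum of $4d^2$ coordinate vectors. For each edge $ab$, exactly one of these coordinates is shared by $u_{a,c}$ and $u_{b,c}$, and there is no other sharing. With $\kappa=1/(4d^2)$, we get $\langle u_{a,c},u_{b,c}\rangle=\kappa$ for every edge $ab$. All other pairs of distinct vectors are orthogonal.

Reserve four more private coordinates for each vertex, and pad the dimension so that $p\ge2N$. All activations have the same norm. We choose a small rational $\rho$ first, then $\tau$ and $\delta$ from Lemma 11, and finally a small rational $r\le\rho$. None of these depends on the graph, so the reduction takes polynomial time.

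Let $X^a$ be the steered columns of gadget $a$. Draw subsets $S_a$ independently, with probabilities proportional to $\mathrm{Vol}(X^a_{S_a})^q$. Let $Q_a$ be an orthonormal basis of the span of $X^a_{S_a}$. For a set $A$ of vertices, write $Q_A=[Q_a]_{a\in A}$. Factoring each volume gives
$$
W([X^a]_{a\in A})=\prod_{a\in A}W(X^a)\cdot\mathbb E\big[\det(Q_A^\top Q_A)^s\big].\tag{13}
$$
Also, Fischer's inequality gives $W([X,X'])\le W(X)W(X')$ for any two lists of columns.

*Step 1: equal colors lose volume.* Suppose both ends of an edge $ab$ are $\rho$-close to color $c$. Choose $l$ with $\sigma^c_l=-1$. Then $(x^a_1-x^a_l)/(2r)=u_{a,c}+O(\rho)$, and similarly for $b$. For small $\rho$, the angle between these two differences has cosine at least $\kappa/2$.

For $A=\{a,b\}$, the determinant in (13) is the product of the squared sines of the principal angles between the two spans. It is always at most one, and it is at most $1-\kappa^2/4$ when $S_a=S_b=\{1,l\}$. By (11) and (12), this event has probability at least $(r^q/5)^2$. Since $s>1$, setting $c_1=\kappa^2/100$ gives
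$$
\log W([X^a,X^b])\le2m^\star-c_1r^{2q}.\tag{14}
$$
The same bound holds if one endpoint is $\rho$-close to no color. This follows from Lemma 11 and submultiplicativity, because $\delta r^q\ge c_1r^{2q}$ for small $r$.

*Step 2: decoding.* Given any feasible $V$, assign each vertex the color to which it is $\rho$-close, or color 1 if there is none. If $t$ edges are monochromatic, they contain a matching of size at least $t/(2d)$. Apply (14) to the matched pairs, and the bound $m^\star$ to the other gadgets. Submultiplicativity gives
$$
\log W(X)\le nm^\star-\frac{c_1}{2d}\,r^{2q}\,t .\tag{15}
$$

*Step 3: encoding.* Let $\chi$ be a coloring with $t$ monochromatic edges. For each $a$, choose an exact maximizer of its gadget that is $\rho/2$-close to $\chi(a)$. Place it in the span of $e_a,u_{a,1},u_{a,2},u_{a,3}$ and the four reserved coordinates.

Take $A$ to be the set of all vertices, and write $Q_A^\top Q_A=I+\Delta$. The block $\Delta_{ab}$ vanishes unless $ab$ is an edge, in which case
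$$
\Delta_{ab}=\kappa\sum_{c=1}^3(Q_a^\top u_{a,c})(Q_b^\top u_{b,c})^\top .
$$
Each block has spectral norm at most $\kappa$. So $\Delta$ has trace zero and spectral norm at most $\kappa d\le1/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we have $\log\det(I+\Delta)\ge-\|\Delta\|_F^2$.

Put $\pi_{a,c}=\mathbb E\|Q_a^\top u_{a,c}\|^2$. By (13), Jensen's inequality, the Cauchy–Schwarz inequality and independence,
$$
\log W(X)\ge nm^\star-s\,\mathbb E\|\Delta\|_F^2\ge nm^\star-6s\kappa^2\sum_{\text{edges }ab}\ \sum_{c=1}^3\pi_{a,c}\,\pi_{b,c}.
$$
We estimate $\pi_{a,c}$ from (11), according to the type of $S_a$.

- The empty set contributes nothing, and singletons contribute $O(r^2/L^2)$.
- Sets of size at least three have probability $O(r^{2q})$.
- Pairs with equal signs in $\sigma^{\chi(a)}$ have probability $O(\rho^qr^q)$.
- Pairs with opposite signs have probability $O(r^q)$. Their span has a basis $e_a+O(\rho)$, $u_{a,\chi(a)}+O(\rho)$, so $\|Q_a^\top u_{a,c}\|=O(\rho)$ for $c\ne\chi(a)$.

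Thus $\pi_{a,c}=O(r^q)$ always, and $\pi_{a,c}=O(\rho^2r^q)$ when $c\ne\chi(a)$. For a constant $C_1$ depending only on $q$ and $d$, we conclude that
$$
\log W(X)\ge nm^\star-C_1r^{2q}(\rho^2n+t).\tag{16}
$$

*Step 4: proof of (a).* Choose $\rho$ so small that $C_1\rho^2\le c_1\gamma/(8d)$, and set $\beta=c_1\gamma r^{2q}/(32d)$. If the graph is 3-colorable, then (16) gives $\log\mathrm{OPT}\ge nm^\star-\beta N$. Any $V$ with $W(H+V)\ge e^{-\beta N}\mathrm{OPT}$ then satisfies $\log W(X)\ge nm^\star-2\beta N$. By (15), its decoded coloring has at most $\gamma n/2$ monochromatic edges. In the other case, no such coloring exists. Decoding takes polynomial time, so finding such a $V$ is NP-hard.

*Step 5: proof of (b).* Apply the construction to a single edge. Let $\hat V$ maximize $W$ over the compact set of feasible points at which both gadgets are $\rho$-close to color 1. By (16), for small $r$,
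$$
\log W(H+\hat V)\ge2m^\star-3C_1r^{2q}\ge2m^\star-\delta r^q .
$$
By submultiplicativity, each gadget has logarithmic value at least $m^\star-\delta r^q$. Lemma 11 then makes each gadget $\rho/2$-close to a color, which must be color 1. The closeness constraints are therefore inactive, and $\hat V$ is a local maximizer on $\mathcal B$. It lies on $\mathcal M$ because $W$ is strictly convex in each column.

By (14), $\log W(H+\hat V)\le2m^\star-c_1r^{2q}$. A proper coloring in (16) gives $\log\mathrm{OPT}\ge2m^\star-c_1r^{2q}/4$. Hence $\hat V$ is not a global maximizer. ∎
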